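\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{A Short Convergence Proof for the Cyclic Douglas-Rachford Algorithm with $\boldsymbol{r}$-sets Operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arag\'on Artacho, Censor and Gibali proved that their cyclic $r$-sets Douglas-Rachford (DR) algorithm converges weakly to a solution of any convex feasibility problem whose solution set has an interior point. We give a short, self-contained proof that needs no fixed point theory. The reflections in one step trace a polygonal path that meets every set used in that step, and the lengths of these paths are bounded by the terms of a telescoping series. The proof gives strong convergence and allows the sets to be visited in any order, provided that each is visited infinitely often.
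\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C_0,C_1,\ldots,C_{m-1}$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$. The convex feasibility problem (CFP) asks for a point
\begin{equation}\label{eq:cfp}
x^*\in C:=\cap_{i=0}^{m-1}C_i .
\end{equation}
See \cite{bb96,ceg} for accounts of the projection methods that solve it. One of them, the Douglas-Rachford (DR) algorithm, goes back to \cite{dr56}. It reflects the current point in two sets, one after the other, and averages the result with the current point.

Borwein and Tam \cite{bt14} treated $m$ sets by running through overlapping pairs. Censor and Mansour \cite{cm16} defined the $r$-sets-DR operator, which makes $r$ reflections before averaging. Arag\'on Artacho, Censor and Gibali \cite{acg} combined the two ideas in an operator $Q$, a product of $m$ such operators over overlapping blocks of sets. Their main theorem \cite[Theorem 3.7]{acg} states that if $\inte C\neq\emptyset$, then the iterates of $Q$ converge weakly to a point of $C$.

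The proof in \cite{acg} has two parts. Convergence comes from the nonexpansiveness of reflections, the fact that a product of averaged operators is averaged, and Opial's theorem \cite{opial}. Feasibility of the limit comes from two results on fixed point sets: one for products of averaged operators, and one for the $r$-sets-DR operator \cite[Corollary 23]{cm16}, which rests on the theory of strictly quasi-nonexpansive operators. The only later proofs that we know are those of Barshad, Gibali and Reich \cite[Theorems 3.1 and 3.2]{bgr}. They keep these two parts and, using strongly nonexpansive operators, extend weak convergence to quasi-periodic sequences of blocks.

Here one estimate replaces both parts. The $r$ reflections that start at $x$ trace a polygonal path. Its length $L$ bounds the size of the DR step. It also bounds the distance from $x$ to each of the $r$ sets, because the midpoint of a point and its reflection lies in the reflecting set. We show that the DR step lowers a fixed nonnegative function by at least $L$. The lengths are therefore summable, which gives convergence and feasibility together. We use only the characterization of the metric projection, the convexity of the squared norm and the completeness of $\mathcal H$.

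Obtaining summable steps from an interior point is a classical idea. Raik \cite{raik} showed that a sequence which is Fej\'er monotone with respect to a set with nonempty interior has finite length; see also Moreau \cite{moreau} and \cite[Proposition 5.10]{bc}. Censor and Mansour \cite{cm16} use this fact, after the fixed point analysis, to pass from weak to strong convergence of related DR schemes, and it upgrades \cite[Theorem 3.7]{acg} in the same way. Our Lemma \ref{lem:refl} is the inequality behind Raik's result, written for one reflection; compare \cite[Proposition 2.1.41]{ceg} and \cite[Lemma 1]{bwwx}. Raik's result is also applied to the intermediate points of a cutter method in \cite[Theorem 1]{bwwx}, and bounding a step by the decrease of a function is familiar from Caristi's theorem \cite{caristi}. Our contribution is to sum the inequality along the path of reflections and carry it through the averaging step, so that no fixed point set has to be identified.

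Section \ref{sec:prelim} fixes the notation and proves the inequality for one reflection. Section \ref{sec:alg} describes the algorithm, proves the main theorem, and recovers the other two convergence theorems of \cite{acg}.

\section{Preliminaries}\label{sec:prelim}

For a nonempty closed convex set $A\subseteq\mathcal H$, let $P_A(x)$ be the point of $A$ nearest to $x$, and put $\dist(x,A):=\|x-P_A(x)\|$. We use the standard inequality \cite[Theorem 1.2.4]{ceg}
\begin{equation}\label{eq:proj}
\langle x-P_A(x),\,P_A(x)-y\rangle\geq0\quad\text{for all }x\in\mathcal H,\ y\in A .
\end{equation}
The reflection in $A$ is $\mathcal R_A:=2P_A-\Id$.

From now on we assume that $\inte C\neq\emptyset$. We fix a closed ball contained in $C$, with center $z$ and radius $\rho>0$, and define the nonnegative convex function
\begin{equation}
\varphi(x):=\|x-z\|^2/\rho .
\end{equation}

\begin{lemma}\label{lem:refl}
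If $A$ is one of the sets $C_i$ and $x\in\mathcal H$, then
\begin{equation}\label{eq:refl}
\varphi(x)-\varphi(\mathcal R_A(x))\geq2\,\|x-\mathcal R_A(x)\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $p:=P_A(x)$ and $v:=x-p$, so that $x=p+v$ and $\mathcal R_A(x)=p-v$. We may assume that $v\neq0$. Taking $y=z+\rho v/\|v\|\in A$ in \eqref{eq:proj} gives $\langle v,p-z\rangle\geq\rho\|v\|$. Hence
\[
\varphi(p+v)-\varphi(p-v)=\frac4\rho\,\langle v,p-z\rangle\geq4\|v\|=2\,\|x-\mathcal R_A(x)\| .\qedhere
\]
\end{proof}

\section{The $r$-sets-Douglas-Rachford operator and the convergence of the algorithm}\label{sec:alg}

\begin{definition}[{\cite[Definition 22]{cm16}}]
Let $A_1,\ldots,A_r$ be sets from the family $C_0,\ldots,C_{m-1}$. Their \emph{$r$-sets-DR operator}, or \emph{DR operator} for short, is
\begin{equation}
\mathcal T_{A_1,\ldots,A_r}:=\tfrac12\left(\Id+\mathcal R_{A_r}\cdots\mathcal R_{A_1}\right).
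\end{equation}
We say that it \emph{uses} $A_1,\ldots,A_r$. We allow repeated sets, and also $r=1$, in which case $\mathcal T_A=P_A$.
\end{definition}

The cyclic algorithm fixes $r\geq2$ and, with the indices of the sets read modulo $m$, works with the operators
\begin{equation}\label{eq:SQ}
S_d:=\mathcal T_{C_{(r-1)(d-1)},\,C_{(r-1)(d-1)+1},\,\ldots,\,C_{(r-1)d}}\quad(d\geq1),
\qquad Q:=S_m\cdots S_1 .
\end{equation}

\begin{algorithm}[{\cite[Algorithm 3.2]{acg}}]\label{alg}
Choose any $x^0\in\mathcal H$, and for $k=0,1,2,\ldots$ put $x^{k+1}:=S_{k+1}(x^k)$.
\end{algorithm}

We let the iteration run indefinitely; the stopping test of \cite{acg} is discussed in Remark \ref{rem:main}.

\begin{example}
If $m=4$ and $r=3$, then the algorithm alternates between $S_1=\mathcal T_{C_0,C_1,C_2}$ and $S_2=\mathcal T_{C_2,C_3,C_0}$, and $Q=(S_2S_1)^2$.
\end{example}

The next lemma is the estimate announced in the introduction.

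\begin{lemma}\label{lem:path}
Let $T=\mathcal T_{A_1,\ldots,A_r}$ and $x\in\mathcal H$. Then each of the numbers
\[
\|x-T(x)\|,\quad\dist(x,A_1),\quad\ldots,\quad\dist(x,A_r)
\]
is at most $\varphi(x)-\varphi(T(x))$.
\end{lemma}

\begin{proof}
Consider the polygonal path with vertices $y^0:=x$ and $y^j:=\mathcal R_{A_j}(y^{j-1})$ for $j=1,\ldots,r$, and let $L:=\sum_{j=1}^r\|y^j-y^{j-1}\|$ be its length. The path meets $A_j$, since the midpoint of its $j$-th segment is $P_{A_j}(y^{j-1})$. Thus $\dist(x,A_j)\leq L$. Also $\|x-T(x)\|=\frac12\|x-y^r\|\leq L$.

Adding \eqref{eq:refl} over the $r$ segments gives $\varphi(y^r)\leq\varphi(x)-2L$. By the convexity of $\varphi$,
\[
\varphi(T(x))\leq\tfrac12\varphi(x)+\tfrac12\varphi(y^r)\leq\varphi(x)-L .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Assume that $\inte C\neq\emptyset$. Let $T_0,T_1,\ldots$ be DR operators such that every $C_i$ is used by $T_k$ for infinitely many $k$. Then, for any $x^0\in\mathcal H$, the sequence given by $x^{k+1}:=T_k(x^k)$ converges strongly to a point of $C$.
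\end{theorem}

\begin{proof}
Put $\varepsilon_k:=\varphi(x^k)-\varphi(x^{k+1})$. By Lemma \ref{lem:path} we have $\|x^{k+1}-x^k\|\leq\varepsilon_k$, and since $\varphi\geq0$, telescoping gives $\sum_k\varepsilon_k\leq\varphi(x^0)$. So $\varepsilon_k\to0$, and $\{x^k\}_{k=0}^\infty$ is a Cauchy sequence. Let $x^*$ be its limit. Whenever $T_k$ uses $C_i$, the same lemma gives
\[
\dist(x^*,C_i)\leq\|x^*-x^k\|+\varepsilon_k .
\]
This holds for infinitely many $k$, and the right-hand side tends to $0$. Since $C_i$ is closed, $x^*\in C_i$.
\end{proof}

The main theorem of \cite{acg}, with strong convergence in place of weak convergence, is a special case.

\begin{theorem}[{cf.\ \cite[Theorem 3.7]{acg}}]\label{thm:main}
Let $C_0,\ldots,C_{m-1}\subseteq\mathcal H$ be closed convex sets whose intersection $C$ has nonempty interior, and let $r\geq2$ and $x^0\in\mathcal H$. Then the sequence generated by Algorithm \ref{alg} and the sequence $\{Q^n(x^0)\}_{n=0}^\infty$ converge strongly to the same solution of the CFP \eqref{eq:cfp}.
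\end{theorem}

\begin{proof}
By \eqref{eq:SQ}, the operators $S_1,\ldots,S_m$ together use every $C_i$, and $S_{d+m}=S_d$ for all $d$. Hence Theorem \ref{thm:general} applies with $T_k=S_{k+1}$, and $Q^n(x^0)=x^{nm}$.
\end{proof}

\begin{remark}\label{rem:main}
(i) The algorithm in \cite{acg} stops when $x^k=\cdots=x^{k+\lceil m/r\rceil}$. If the iteration of $Q$ meets this test, then it is constant from that point on, so by Theorem \ref{thm:main} it stops in $C$. For the iteration of the individual $S_d$ the test may be met too early, for example if $m=4$, $r=2$ and $x^0\in(C_0\cap C_1\cap C_2)\setminus C_3$. This is why we left it out of Algorithm \ref{alg}.

(ii) Theorem 3.4 of \cite{acg} concerns the sequence of Algorithm \ref{alg}. Its hypotheses include $\inte C\neq\emptyset$ and the inequalities $\beta\|S(x^k)-x^k\|\leq\|S_k(x^k)-x^k\|$ for a nonexpansive operator $S$ and some $\beta>0$. Its conclusion is weak convergence to a point of $C\cap\Fix(S)$. Theorem \ref{thm:main} already gives $x^k\to x^*\in C$. Each $S_k$ is nonexpansive, because reflections are \cite[Corollary 4.10]{bc}, and it fixes $x^*$. Hence $\|S_k(x^k)-x^k\|\leq2\|x^k-x^*\|\to0$, and $S(x^*)=x^*$ by the continuity of $S$.
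\end{remark}

The remaining theorem of \cite{acg} interlaces $Q$ with a product of projections. It is derived there from a theorem of Dye and Reich \cite{dyereich} on random products, which we do not need.

\begin{theorem}[{cf.\ \cite[Theorem 3.11]{acg}}]
Assume that $\inte C\neq\emptyset$. Let $u^0\in\mathcal H$ and $u^{n+1}:=U_n(u^n)$, where each $U_n$ is either $Q$ or $P_{C_0}P_{C_1}\cdots P_{C_{m-1}}$. Then $\{u^n\}_{n=0}^\infty$ converges strongly to a point of $C$.
\end{theorem}

\begin{proof}
Since $P_{C_i}=\mathcal T_{C_i}$, each $U_n$ is a product of $m$ DR operators that together use every $C_i$. Apply Theorem \ref{thm:general} to all these factors, listed in the order in which they act, with $x^0=u^0$. Then $u^n=x^{nm}$.
\end{proof}

\begin{remark}
Theorem \ref{thm:general} puts no bound on the number of sets in a block or on the time between two uses of a set. It therefore contains \cite[Theorems 3.1(ii) and 3.2(ii)]{bgr}, and shows that quasi-periodicity in the latter can be replaced by the requirement that every set be used infinitely often. The hypothesis $\inte C\neq\emptyset$ cannot be weakened to $C\neq\emptyset$. Indeed, if every $C_i=\{0\}\subset\mathbb R$ and $r$ is even, then $\mathcal R_{C_i}=-\Id$ and $Q=\Id$.
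\end{remark}

\end{document}
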